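# The number of knots a monotone spline needs to match the empirical distribution function

Claude

*Autonomous unpublished manuscript*

Xue and Wang (2010) estimate a distribution function by a polynomial spline with nondecreasing B-spline coefficients. We study the best that any estimator of this form can do when its $N$ knots and its coefficients may depend on the sample in any way. The criterion is the maximum Cramér–von Mises risk over all smooth positive densities on $[0,1]$, with no common bound on the densities or their derivatives. For piecewise polynomials that may jump, we find the minimax risk exactly, for every sample size $n$, every $N$ and every degree. For monotone splines of any fixed degree $p\ge1$, the same formula holds up to $o(n^{-2})$ when $N/n$ has a positive limit. It follows that the least number of knots with which such a spline can be uniformly as accurate as the empirical distribution function is $(7/15+o(1))n$, whatever the degree. In contrast, when $N\to\infty$ and $N=o(\sqrt n)$, the minimax risk is of order $(p+1)^2/N^2$.

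**Keywords:** Cramér–von Mises loss; free knots; minimax lower bound; monotone spline; Ramsey's theorem

**AMS Subject Classification:** 62G05; 62C20; 41A15

## 1. Introduction

Let $X_1,\ldots,X_n$ be a random sample from a continuous distribution function $F$ on $[0,1]$, with empirical distribution function $F_n$. Write $\|\phi\|^2=\int\phi^2\,dF$ and $R(\hat G,F)=E\|\hat G-F\|^2$. Then $R(F_n,F)=1/(6n)$ for every $F$. A smooth estimate with few parameters is often more convenient than $F_n$, and one would like to know how few parameters are compatible with this guarantee.

For a fixed smooth $F$, smoothing can improve on $F_n$. Read (1972) showed this for a piecewise linear estimator, and Azzalini (1981) and Reiss (1981) for kernel estimators. Golubev and Levit (1996) found second-order minimax risks under quantitative smoothness constraints. Following the regression approach of Cheng and Peng (2002), Xue and Wang (2010) introduced the constrained polynomial spline (CPS) estimator, a least squares fit to $F_n$ by a spline of degree $p$ with $N$ knots and ordered coefficients. For a smooth positive density and $N=o(\sqrt n)$, they obtained an approximation error of order $N^{-(p+1)}$ and a stochastic error of order $n^{-1/2}$ in the norm $\|\cdot\|$. Their splines beat $F_n$ in nearly all of their simulations. Their conditions do not quantify smoothness or positivity, and it is natural to ask whether better knots or coefficients could make this advantage hold throughout their class.

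With no restriction on the form of the estimate, the minimax problem is solved. Aggarwal (1955) showed that
$$T(x)=\frac{nF_n(x)+1}{n+2}$$
is the best invariant estimator, with risk $1/\{6(n+2)\}$. It is inadmissible (Brown 1988) but minimax (Yu and Chow 1991; Yu 1992; see also Jafari Jozani, Leblanc and Marchand 2014). This is the best lower bound known to us for our problem, and it does not involve the knots. Minimax results for free-knot splines in regression, such as those of Shen, Han and Han (2020), restrict the unknown function instead of the estimate.

We determine the exact minimax risk among piecewise polynomials with $N$ knots. Our main result is that monotone splines of any fixed degree attain it up to $o(n^{-2})$ when $N$ is proportional to $n$, which gives the threshold $7n/15$. This is not a consequence of spline approximation theory. A spline needs $p+1$ knots to imitate an isolated jump, and for $p\ge2$ its worst approximation error at the threshold exceeds the whole difference between the risks of $F_n$ and $T$. We show, however, that the distributions for which smoothness is costly are ones at which $T$ can be improved by a large multiple of that cost.

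Two ideas are borrowed. The lower bound finds a set on which an arbitrary estimator is nearly invariant, as Yu and Chow (1991) did. We do this with Ramsey's theorem, which Alon, Livni, Malliaris and Moran (2019) used in a similar way. One of the two corrections in the upper bound is a multiscale version of Brown's (1988) device of giving extra mass to the spacing that contains a fixed point.

Section 2 defines the classes of estimates and describes our estimator. Section 3 states the results, and Section 4 gives numerical examples. All proofs are in the appendices.

## 2. Spline estimation with free knots

Let $\mathcal P_{p,N}$ be the set of functions on $[0,1]$ that are polynomials of degree at most $p$ on the open intervals determined by at most $N$ interior knots. For $p\ge1$, let $\mathcal G_{p,N}$ consist of its members with $p-1$ continuous derivatives. Let $\mathcal M_{p,N}$ consist of the splines of degree $p$ whose B-spline coefficients are nondecreasing for some sequence of at most $N$ simple interior knots. Thus
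$$\mathcal M_{p,N}\subset\mathcal G_{p,N}\subset\mathcal P_{p,N}.$$
The CPS estimator takes values in $\mathcal M_{p,N}$, and its unconstrained version in $\mathcal G_{p,N}$. As in Xue and Wang (2010), the range and the end values of an estimate are not constrained.

For $0<y_0<\cdots<y_p<1$, the *ramp* with these knots is the distribution function whose density is proportional to the corresponding B-spline of degree $p-1$. We use two standard facts (de Boor 2001). First, this density is at most $p/(y_p-y_0)$. Second, knot insertion preserves nonnegativity of B-spline coefficients. By the differentiation formula for B-splines, a constant plus a nonnegative combination of ramps therefore belongs to $\mathcal M_{p,N}$ if the ramps use at most $N$ distinct knots in all.

Write $X_{(1)}<\cdots<X_{(n)}$ for the order statistics, and put $X_{(n+1)}=1$ and $d=\frac13\min_{1\le j\le n}(X_{(j+1)}-X_{(j)})$. The *narrow ramp* at $X_{(j)}$ has knots $X_{(j)}+ld/p$, $l=0,\ldots,p$. A sequence $(u_i)_{i\in\mathbb Z}$ is identified with the step function $x\mapsto u_{nF_n(x)}$.

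### 2.1. Choice of knots and coefficients

Fix a rational $\alpha'\in(0,1]$ and let $m=\lfloor1/\alpha'\rfloor$. Take a set $J_0\subset\mathbb Z$ that contains $0$, has period $P$ and density $\alpha'$, and whose consecutive elements differ by $m$ or $m+1$. Let $\xi$ be the rank of $X_1$ among $X_1,\ldots,X_P$. It is uniform on $\{1,\ldots,P\}$ and independent of the order statistics. Put $J=J_0+\xi$ and $J^*=P\mathbb Z+\xi$. Consecutive elements $j<j'$ of $J$ define a *short block* $\{j,\ldots,j'-1\}$, and those of $J^*$ define a *long block*.

Let $z_i$ be the mean of the short block containing $i$, minus $i$. Let $(g_i)$ be the correction constructed in Lemma A.3, and let $\bar g_i$ be its mean over the long block containing $i$. For a constant $A>0$, form the step function
$$T+\frac{z+A\bar g}{n+2}.\tag{1}$$
It jumps only at the points $X_{(j)}$ with $j\in J\cap[1,n]$. We replace each jump by a ramp of the same height. Let $j_-$ and $j_+$ be the $p$th elements of $J$ before and after $j$.

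(i) If $j\notin J^*$, $j_-\ge1$ and $j_+\le n$, take the shorter of $[X_{(j_-)},X_{(j)}]$ and $[X_{(j)},X_{(j_+)}]$, preferring the first in a tie. Use the ramp $\Psi_j$ whose knots are the $p+1$ points $X_{(i)}$, $i\in J$, in that interval.

(ii) Otherwise use the narrow ramp at $X_{(j)}$.

The ramps in (i) share their knots, so the total number of knots is at most $(\alpha'+p/P)n+O(1)$.

## 3. Minimax properties

Let $\mathcal F$ be the class of distribution functions on $[0,1]$ with a strictly positive, infinitely differentiable density. Every member satisfies assumptions (A1)–(A3) of Xue and Wang (2010) for every $p$. For a class $\mathcal H$ of functions, define
$$r_n(\mathcal H)=\inf_{\hat G}\sup_{F\in\mathcal F}R(\hat G,F),$$
where $\hat G$ ranges over the estimators with values in $\mathcal H$. An estimator is a jointly measurable function of $x$, the order statistics and an independent auxiliary variable whose law is free of $F$. The auxiliary variable may include the ranks. Our upper bounds are proved for all continuous $F$ on $[0,1]$, so every statement below also holds for that larger class.

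For $\alpha>0$ let
$$q(\alpha)=\frac{m(m+1)}{12}\{3-(2m+1)\alpha\},\qquad m=\lfloor1/\alpha\rfloor.\tag{2}$$
This function interpolates linearly between the values $q(1/m)=(m^2-1)/12$, and vanishes for $\alpha\ge1$. When the integers are cut into blocks of lengths $m$ and $m+1$, with $\alpha$ blocks per integer, $q(\alpha)$ is the mean squared distance from an integer to the centre of its block.

**Theorem 3.1** *For all $n\ge1$, $N\ge0$ and $p\ge0$,*
$$r_n(\mathcal P_{p,N})=\frac1{6(n+2)}+\frac1{(n+2)^2}\,q\!\left(\frac{N+1}{n+1}\right).$$

**Theorem 3.2** *Fix $p\ge1$ and suppose that $N/n\to\alpha\in(0,\infty)$. Then*
$$r_n(\mathcal M_{p,N})=\frac1{6n}+\frac{q(\alpha)-1/3+o(1)}{n^2},$$
*and the same holds for $\mathcal G_{p,N}$. Let $N^*(n,p)$ be the least $N$ for which some estimator with values in $\mathcal M_{p,N}$ satisfies $R(\hat G,F)\le R(F_n,F)$ for all $F\in\mathcal F$. Then*
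$$\lim_{n\to\infty}\frac{N^*(n,p)}n=\frac7{15}.$$

**Theorem 3.3** *Let $p\ge1$, $N\ge0$ and $k=\lfloor N/(p+1)\rfloor$. Then*
$$\sup_{F\in\mathcal F}\ \inf_{G\in\mathcal G_{p,N}}\|G-F\|^2\ge\frac1{81(k+1)^2}.\tag{3}$$
*If $p$ is fixed, $N\to\infty$ and $N/\sqrt n\to0$, then*
$$\frac{(p+1)^2}{81}\le\liminf N^2r_n(\mathcal G_{p,N})\le\limsup N^2r_n(\mathcal M_{p,N})\le\frac{(p+1)^2}{12}.$$

The condition on $N$ in Theorem 3.3 is assumption (A5) of Xue and Wang. Under it, no rule for choosing knots and coefficients has maximum risk $O(1/n)$, and a high degree is a disadvantage. This does not conflict with limit theorems for a fixed $F$, since the unfavourable densities change with $n$.

The upper bound in Theorem 3.2 is attained by the estimator of Section 2.1, and we do not claim it for the least squares fit. The construction shows what is possible in the limit, and its tuning constants are too large for practical use.

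## 4. Examples

### 4.1. Finite samples

Table 1 evaluates Theorem 3.1 at the sample sizes in the simulations of Xue and Wang. The entries are computed from the formula, and the last two columns are lower bounds for splines of every degree. They refer to $R$, whereas those simulations average the squared error over the data points.

**Table 1. Consequences of Theorem 3.1.**

| $n$ | $10^3R(F_n,F)$ | $10^3r_n(\mathcal P_{p,N})$ at $N=\lfloor\sqrt n\rfloor$ | Least $N$ with $r_n(\mathcal P_{p,N})\le1/(6n)$ |
|---|---|---|---|
| 20 | 8.33 | 10.53 | 9 |
| 50 | 3.33 | 4.45 | 23 |
| 200 | 0.83 | 1.19 | 93 |

### 4.2. Quadratic and cubic splines at the threshold

The value $7/15$ corresponds to cutting every fifteen spacings into six pairs and one triple. This costs $(1/3+o(1))n^{-2}$, which is the advantage of $T$ over $F_n$. At $N\sim7n/15$, the right side of (3) is about $0.51n^{-2}$ for $p=2$ and $0.91n^{-2}$ for $p=3$. Hence the minimax risk in Theorem 3.2 is, for large $n$, strictly smaller than the unrestricted minimax risk plus the worst approximation error.

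## Appendix 1. Notation and auxiliary lemmas

In this appendix $F$ is any continuous distribution function on $[0,1]$, and $C$ denotes absolute constants. Terms $O(1/n)$ are uniform in $F$ but may depend on tuning constants. We ignore the null event that observations are tied or are dyadic rationals.

For a bounded perturbation $u=u(x;X)$ of $T$,
$$(n+2)^2\left\{R\Big(T+\frac u{n+2},F\Big)-\frac1{6(n+2)}\right\}=E\|u\|^2+2\Lambda(u),\tag{4}$$
where $\Lambda(u)=(n+2)E\int u(T-F)\,dF$. The functional $\Lambda$ is linear, and it is unchanged when $u$ is averaged over the auxiliary variable.

Let $W=\{W_1<\cdots<W_{n+2}\}$ be a sample of size $n+2$ from $F$. Write $W^r$ for $W$ without $W_r$, and $W^{r,j}$ for $W$ without $W_r$ and $W_j$. Put $\tau_r=r/(n+3)$ and $c_n=(n+3)/\{(n+1)(n+2)\}$, so that $1/(n+1)\le c_n\le1/n$.

**Lemma A.1** *Let $u(x;X)$ be a bounded function of a point and a set of $n$ or $n+1$ points. Put $u_r=u(W_r;W^r)$ and $\delta_{rj}=u(W_r;W^{r,j})-u_r$. Then*
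$$\Lambda(u)=c_nE\sum_r\Big\{(1-2\tau_r)u_r+\tau_r\sum_{j>r}\delta_{rj}-(1-\tau_r)\sum_{j<r}\delta_{rj}\Big\}.\tag{5}$$

*Proof* With two further observations $X'$ and $X''$,
$$\Lambda(u)=E\big[u(X';X)\{nF_n(X')+1-(n+2)I(X''\le X')\}\big].$$
Given the pooled sample $W$, the ranks $(r,j)$ of $(X',X'')$ are uniform over pairs of distinct indices. The factor in braces equals $r$ if $j>r$, and $-(n+3-r)$ if $j<r$. Finally, $r(n+2-r)-(n+3-r)(r-1)=n+3-2r$. ∎

Given a finite set of points and a dyadic subinterval $v$ of $[0,1)$, let $a_v$ and $b_v$ count the points in the left and right halves of $v$. Call $v$ a *fork* if $a_v,b_v\ge1$, and a *cherry* if $a_v=b_v=1$. Each gap between consecutive points contains the midpoint of exactly one fork, namely the smallest dyadic interval containing both points. Every fork arises in this way. Let $\operatorname{ch}(W)$ be the number of cherries of $W$, and put
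$$\rho=c_nE\operatorname{ch}(W).$$

Two distinct dyadic intervals are disjoint or nested. In either case, a half of one of them lies between their midpoints. Consequently,
$$\text{midpoints of forks with }\min(a_v,b_v)\ge s\text{ are separated by at least }s\text{ points.}\tag{6}$$

Let $\omega(a,b)$ be a bounded weight that vanishes when $\min(a,b)\le0$, and let $\gamma$ be an odd, finitely supported function on $\mathbb Z$. Define
$$g^{\omega,\gamma}_i=\sum_v\omega(a_v,b_v)\,\gamma(i-i_v),$$
where $v$ runs over the forks of the sample and $i_v$ counts the observations to the left of the midpoint of $v$. Put
$$\mathcal L\omega(a,b)=a\,\omega(a-1,b)+b\,\omega(a,b-1)-(a+b-1)\,\omega(a,b).$$
Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and let $\omega_s(a,b)=\chi(a/s)\chi(b/s)$.

**Lemma A.2** *Suppose that $\sum_{i>0}\gamma(i)=1$. In the sums below, $v$ runs over the forks of $W$.*

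*(a) If $\omega(a,b)=0$ for $a+b>K$, and $\gamma(i)=0$ for $|i|\le K+2$, then*
$$\Lambda(g^{\omega,\gamma})=-c_nE\sum_v\mathcal L\omega(a_v,b_v)+O(1/n).$$

*(b) If $s\ge8$ is an integer, $\gamma(i)=0$ for $|i|\ge s-1$, and $\sum_{i>0}i\gamma(i)=0$, then*
$$\Lambda(g^{\omega_s,\gamma})\le-c_nE\sum_v\omega_s(a_v,b_v)+Cs^{-2}+O(1/n).$$

*Proof* A fork of a subset of $W$ is a fork of $W$, so we may evaluate the sum in (5) one fork at a time. Write $a=a_v$, $b=b_v$ and $\omega_{kl}=\omega(a-k,b-l)$, with $\omega=\omega_s$ in (b).

Only boundedly many consecutive indices $r$ contribute for a given fork. For each of them $\sum_j|\delta_{rj}|$ is bounded, because $\omega$ is constant in each argument beyond a fixed value. Replacing these $\tau_r$ by one value $\tau$ therefore changes the contribution of the fork by $O(1/n)$. We may also neglect the boundedly many forks for which the support of $\gamma$ reaches an end of the sample. After multiplication by $c_n$, these two changes total $O(1/n)$.

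Let $W_r$ be the $h$th point to the right of the midpoint of $v$. The argument of $\gamma$ is $h-1$, and it becomes $h-2$ when a point between the midpoint and $W_r$ is deleted.

(a) We may assume that $a+b\le K+2$, and then only $h>b$ contributes. For such $h$ we have $u_r=\omega_{00}\gamma(h-1)$, $\delta_{rj}=0$ for $j>r$, and
$$\sum_{j<r}\delta_{rj}=\{a\omega_{10}-(a+h-1)\omega_{00}\}\gamma(h-1)+\{b\omega_{01}+(h-1-b)\omega_{00}\}\gamma(h-2).$$
The sum of this expression over $h$ is $\mathcal L\omega$. Thus the points on the right contribute $(1-2\tau)\omega_{00}-(1-\tau)\mathcal L\omega$. By reflection, those on the left contribute $-(1-2\tau)\omega_{00}-\tau\mathcal L\omega$. The total is $-\mathcal L\omega$.

(b) We may assume that $a,b>s$, and then only points inside $v$ contribute. Now $u_r=\omega_{01}\gamma(h-1)$, and
$$\sum_{j>r}\delta_{rj}=(b-h)(\omega_{02}-\omega_{01})\gamma(h-1),$$
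$$\sum_{j<r}\delta_{rj}=a(\omega_{11}-\omega_{01})\gamma(h-1)+(h-1)\{\omega_{02}\gamma(h-2)-\omega_{01}\gamma(h-1)\}.$$
By the two moment conditions, the points on the right contribute
$$(1-2\tau)\omega_{01}+\tau(b-1)(\omega_{02}-\omega_{01})-(1-\tau)\{a(\omega_{11}-\omega_{01})+\omega_{02}\}.$$
By reflection, those on the left contribute
$$-(1-2\tau)\omega_{10}+(1-\tau)(a-1)(\omega_{20}-\omega_{10})-\tau\{b(\omega_{11}-\omega_{10})+\omega_{20}\}.$$
First differences of $\omega_s$ are at most $C/s$. The total is therefore within $C/s$ of
$$-\omega_{00}+\tau b\,[\omega_{02}-\omega_{01}-\omega_{11}+\omega_{10}]+(1-\tau)a\,[\omega_{20}-\omega_{10}-\omega_{11}+\omega_{01}].$$
Each bracket is a sum of second differences, so it is at most $C/s^2$ in absolute value. The first vanishes unless $b\le2s+2$, and the second unless $a\le2s+2$. Hence the total is within $C/s$ of $-\omega_{00}$. By (6), at most $(n+2)/s$ forks are involved. ∎

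The next lemma is the main step. It provides an arbitrarily small perturbation whose linear effect on the risk is still at most about $-\rho$. Let $\kappa_t(i)=(t-|i|)_+/t^2$, a symmetric probability mass function on $\mathbb Z$.

**Lemma A.3** *Fix an integer $P\ge1$ and $\varepsilon>0$. There is a sequence $g=(g_i)_{i\in\mathbb Z}$, determined by the order statistics and bounded uniformly in $n$, such that for all $n\ge n_0(P,\varepsilon)$ and all $F$,*
$$\sum_ig_i^4\le\varepsilon^4n,\qquad\sup_i|g_{i+1}-g_i|\le\varepsilon,\qquad\Lambda(\kappa_P*g)\le-\rho+\varepsilon.$$

*Proof* Take integers $K\ge8P$ and $L>K+P+2$, and put $S=\sum_{l=3}^K1/l$.

*A correction outside the forks.* Let $\lambda(k)=S^{-1}\sum_{k<l\le K}1/l$, and put $\omega(a,b)=ab\,\lambda(a+b)/(a+b-1)$ for $a,b\ge1$. Then $0\le\omega\le K$ and $\mathcal L\omega(1,1)=-1$. For $k=a+b\ge3$,
$$\mathcal L\omega(a,b)=ab\{\lambda(k-1)-\lambda(k)\}=\frac{ab}{Sk}I(k\le K)\le\frac{\min(a,b)}S\,I(k\le K).\tag{7}$$
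Let $\gamma(i)=1/(Hi)$ for $K+P+2\le|i|\le L$ and $\gamma(i)=0$ otherwise, where $H=\sum_{i=K+P+2}^L1/i$. Put $e=g^{\omega,\gamma}$. This is the convolution of $\gamma$ with a sequence that has at most $n$ nonzero entries, all in $[0,K]$. The partial sums of $\sum_{l\ge1}\sin(l\theta)/l$ are uniformly bounded, so the Fourier transform of $\gamma$ is bounded by $C/H$. Using Parseval's identity for the last bound, we obtain
$$|e_i|\le2K,\qquad|e_{i+1}-e_i|\le4K/H,\qquad\sum_ie_i^2\le CK^2n/H^2.\tag{8}$$

*A correction inside the forks.* Let $s$ run over the numbers $8P2^j\le K$, $j\ge0$. There are at most $CS$ of them. With $t=s/8$, let $\gamma_s$ be the odd function with
$$\gamma_s(i)=2\kappa_t(i-2t)-\kappa_t(i-4t),\qquad i\ge0.$$
Put $f^s=s\,g^{\omega_s,\gamma_s}$ and $f=\sum_sf^s$.

The sequence $f^s$ is supported in $[0,n]$. By (6), it is bounded by $C$ and its increments by $C/s$. Since $\gamma_s$ sums to zero, its partial sums are bounded by $Cs$. Summation by parts gives $|\sum_if_i^sf_i^{s'}|\le Cns/s'$ for $s\le s'$. Therefore
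$$|f_i|\le CS,\qquad|f_{i+1}-f_i|\le C,\qquad\sum_if_i^2\le CSn.\tag{9}$$

*Combination.* Set $g=4f/S-e$. By (8) and (9),
$$\frac1n\sum_ig_i^4\le\frac CS+\frac{CK^4}{H^2},\qquad|g_{i+1}-g_i|\le\frac CS+\frac{4K}H.$$
Convolution with $\kappa_P$ does not mix the positive and negative halves of $\gamma$ or $\gamma_s$, and it preserves the sum and first moment of each half. Hence Lemma A.2(a) applies to $\kappa_P*\gamma$, and Lemma A.2(b) to $\kappa_P*\gamma_s$. It follows that
$$\Lambda(\kappa_P*g)\le c_nE\sum_v\Big(\mathcal L\omega-\frac4S\sum_ss\,\omega_s\Big)(a_v,b_v)+\frac CS+O(1/n).$$

If $16P\le\min(a,b)\le K$, one of the scales satisfies $\min(a,b)/4<s\le\min(a,b)/2$, and $\omega_s(a,b)=1$ for that scale. Thus $4\sum_ss\,\omega_s(a,b)\ge\min(a,b)-16P$ whenever $a+b\le K$. By (7), the summand for $v$ is at most $16P/S-I(v\text{ is a cherry})$. Since $W$ has $n+1$ forks,
$$\Lambda(\kappa_P*g)\le-\rho+CP/S+O(1/n).$$
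Choose $K$ large, then $L$ large, and then $n_0$ large. ∎

Call a set of points *$\eta$-graded* if either $y_2-y_1\le\eta(y_3-y_2)$ for all its triples $y_1<y_2<y_3$, or $y_3-y_2\le\eta(y_2-y_1)$ for all of them.

**Lemma A.4** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for every integer $D\ge1$, the expected number of windows $\{W_{r-D},\ldots,W_{r+D}\}$, $D<r\le n+2-D$, that are not $\eta$-graded is at most $2D(n+2)(\eta+C_\eta\rho)$.*

*Proof* Choose integers $t$ and $M$ with $2^{2-t}\le\eta$ and $M\ge t/\eta$. Realise $W$ as a uniformly chosen subset of a sample $V=\{V_1<V_2<\cdots\}$ of size $M(n+2)$. A given pair of points is retained with probability between $1/(2M^2)$ and $1/M^2$. A cherry of $V$ whose two points are retained is a cherry of $W$, so $E\operatorname{ch}(V)\le2M^2E\operatorname{ch}(W)$.

Let $v_k$ be the fork of $V$ belonging to the gap $(V_k,V_{k+1})$, and let $|v_k|$ be its length. Consecutive forks are distinct and share a point, so one is strictly contained in the other. At an interior local minimum of $k\mapsto|v_k|$, the fork contains neither $V_{k-1}$ nor $V_{k+2}$, and is therefore a cherry. Minima and maxima alternate and $\operatorname{ch}(V)\ge1$, so there are at most $3\operatorname{ch}(V)$ interior local extrema.

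Call a gap of $W$ *spoiled* if it contains a gap of $V$ at which such an extremum occurs, or if it consists of fewer than $t$ gaps of $V$. The expected number of spoiled gaps is at most
$$6M^2E\operatorname{ch}(W)+(n+2)t/M\le(n+2)(6M^2\rho+\eta).$$
Each gap belongs to at most $2D$ windows. It remains to show that a window without a spoiled gap is $\eta$-graded.

Along such a window $|v_k|$ is strictly monotone, and by symmetry we may take it to be increasing. Let $V_h<V_k<V_l$ be points of the window, so that $l-k\ge t\ge3$. The forks are nested, which gives $V_k-V_h\le|v_{k-1}|$. The point $V_{l-2}\ge V_k$ lies in the left half of $v_{l-2}$, while $V_l$ lies to the right of $v_{l-2}$. Hence
$$V_l-V_k\ge|v_{l-2}|/2\ge2^{t-2}|v_{k-1}|\ge(V_k-V_h)/\eta.\qquad∎$$

**Lemma A.5** *Let $\Delta$ be a constant, and suppose that $\sup_x|\hat G(x)-F_n(x)|\le\Delta$. Replacing jumps of $\hat G$ at sample points, each of height in $[0,\Delta]$, by narrow ramps increases the risk by at most $3\Delta^2/n+2\Delta n^{-5/4}$.*

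*Proof* The estimate changes by at most $\Delta$. If it changes at a new observation $X'$, then $X'$ is the right end of the unique shortest gap in the pooled sample. By exchangeability, this event has probability at most $1/(n+1)$. On it, the squared error increases by at most $3\Delta^2+2\Delta|F_n(X')-F(X')|$. Apply Hölder's inequality and $E\{F_n(X')-F(X')\}^4\le n^{-2}$. ∎

## Appendix 2. Proof of Theorem 3.1

Let $Z_1<\cdots<Z_{n+1}$ be a sample from $F$, and put $U_k=F(Z_k)$ and $t_k=EU_k=k/(n+2)$. For any estimator, let $G_k$ be its value at $Z_k$ when it is computed from the other $n$ points. By exchangeability, its risk is $(n+1)^{-1}\sum_kE(G_k-U_k)^2$. Since $\operatorname{var}(U_k)=t_k(1-t_k)/(n+3)$, the risk equals
$$\frac1{6(n+2)}+\frac1{n+1}\sum_k\big[E(G_k-t_k)^2+2E\{(G_k-t_k)(t_k-U_k)\}\big].\tag{10}$$

The squared distances of $l$ distinct integers from any number sum to at least $(l^3-l)/12$, with equality for consecutive integers and their mean. This quantity is convex in $l\ge0$. Hence the minimum of $\sum_k(y_k-t_k)^2$ over vectors $y$ with at most $N+1$ distinct entries is
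$$Q=\frac{n+1}{(n+2)^2}\,q\Big(\frac{N+1}{n+1}\Big).$$
It is attained by averaging the $t_k$ over consecutive blocks of nearly equal lengths. For this $y$, the step function $y_{nF_n(x)+1}$ has $G_k=y_k$, and (10) gives the upper bound.

For the lower bound, let $\hat G$ take values in $\mathcal P_{p,N}$ and have maximum risk $r$ over $\mathcal F$. We may assume that $r\le1$. Let $\bar G$ be its truncation to $[0,1]$. Every $F$ whose density is a step function satisfies
$$R(\bar G,F)\le r,\qquad E\|\hat G\|^2\le2^{n+3}.\tag{11}$$
For the first inequality, truncation does not increase the loss, the risk of $\bar G$ is continuous in total variation, and $F$ is a total variation limit of members of $\mathcal F$. For the second, some member of $\mathcal F$ has a density at least half that of $F$, and under that member the corresponding expectation is at most $4$.

*Reduction to a nearly invariant estimator.* Fix an integer $K>2N+1$ and put $L=(n+1)K+n$. By Ramsey's (1930) theorem, there is an $M$ such that every colouring of the $(n+1)$-subsets of $\{1,\ldots,M\}$ with $L^{2(n+1)}$ colours is constant on the $(n+1)$-subsets of some set of size $L$. Fix $\theta\in(0,1/4)$, and let $Y_1,\ldots,Y_M$ be independent and uniform on the disjoint intervals
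$$E_j=[\theta^{M+1-j},2\theta^{M+1-j}].$$

For an $(n+1)$-subset $J$, define $G_k(J)$ as $G_k$ above, using $\bar G$ and the points $Y_j$, $j\in J$. Put $\mu_k(J)=EG_k(J)$ and $\sigma_k(J)=E\{G_k(J)-t_k\}^2$. Divide $[0,1]$ into $L$ equal cells, and colour $J$ by the cells that contain these $2(n+1)$ numbers. We obtain a set $A$ of size $L$ over whose $(n+1)$-subsets each $\mu_k$ and $\sigma_k$ varies by at most $1/L$.

Let $F$ be the equal mixture of the laws of $Y_j$, $j\in A$. With probability $1-O(1/L)$, the $n+1$ observations come from distinct components. Here and below the implied constants depend only on $n$. Given that the components form the set $J$, the variable $G_k$ has the law of $G_k(J)$, and $U_k$ is confined to an interval of length $1/L$. Thus, for any fixed $(n+1)$-subset $J'$ of $A$,
$$E\{(G_k-t_k)(t_k-U_k)\}=\{\mu_k(J')-t_k\}E(t_k-U_k)+O(1/L)=O(1/L).$$
By (10) and (11), any $(n+1)$-subsets $J_1,\ldots,J_{n+1}$ of $A$ satisfy
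$$r\ge\frac1{6(n+2)}+\frac1{n+1}\sum_k\sigma_k(J_k)-O(1/L).\tag{12}$$

*Counting the values of the estimate.* Split $A$ in increasing order as $A_1,\{i_1\},A_2,\ldots,\{i_n\},A_{n+1}$, with $|A_k|=K$. From now on, compute $\hat G$ from $Y_{i_1},\ldots,Y_{i_n}$. A sample from $F$ has these components with probability at least $L^{-n}$, so (11) gives $E\|\hat G\|^2\le2^{n+3}L^n$.

Call $j\in A$ *exceptional* if $E_j$ contains a knot of $\hat G$, or if $j$ is the largest index in $A$ whose interval lies in a given polynomial piece. There are at most $2N+1$ exceptional indices. For any other $j$, there is a $j'>j$ in $A$ such that $\hat G$ equals one polynomial $\phi$ on both $E_j$ and $E_{j'}$. Rescaling $E_{j'}$ to $[1,2]$ takes $E_j$ into $[0,2\theta]$. By equivalence of norms on the polynomials of degree at most $p$,
$$\sup_{E_j}|\phi-\phi(0)|\le C_p\theta\Big(\frac1{|E_{j'}|}\int_{E_{j'}}\phi^2\,dx\Big)^{1/2}\le C_p\theta\sqrt L\,\|\hat G\|=:\zeta.$$

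Choose $j_k$ uniformly from $A_k$, independently of everything else, and put $J_k=\{i_1,\ldots,i_n,j_k\}$. With probability at least $1-(2N+1)/K$, no $j_k$ is exceptional. On this event the vector $(\bar G(Y_{j_k}))_k$ is within $\zeta$, in every coordinate, of a vector in $[0,1]^{n+1}$ with at most $N+1$ distinct entries. Therefore
$$E\sum_k\sigma_k(J_k)=E\sum_k\{\bar G(Y_{j_k})-t_k\}^2\ge\Big(1-\frac{2N+1}K\Big)Q-2(n+1)E\zeta.$$
Insert this in (12). Let $\theta\to0$, so that $E\zeta\to0$, and then let $K\to\infty$. ∎

## Appendix 3. Proof of Theorem 3.2

Since $1/\{6(n+2)\}=1/(6n)-1/\{3n(n+2)\}$ and $q$ is continuous, the lower bound follows from Theorem 3.1.

For the upper bound, fix a rational $\alpha'\in(0,\min(\alpha,1))$ and use the estimator of Section 2.1. Replacing $P$ by a multiple, we may assume that $\alpha'+p/P<\alpha$. The estimator then has at most $N$ knots for large $n$. Fix $\eta\in(0,1)$. The constant $A$, and the $\varepsilon$ of Lemma A.3, will be chosen below with $AP\varepsilon\le1$.

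Write $h_j/(n+2)$ for the jump of (1) at $X_{(j)}$. If $j\notin J^*$, then $h_j$ is the mean length of the two adjacent short blocks, so $1\le h_j\le m+1$. If $j\in J^*$, there is an additional term of absolute value at most $AP\varepsilon\le1$. All jumps are thus nonnegative, and the estimator belongs to $\mathcal M_{p,N}$.

Before the narrow ramps are inserted, the estimator is $T+u/(n+2)$, where
$$u=z+A\bar g+w,\qquad w(x)=\sum_jh_j\{\Psi_j(x)-I(x\ge X_{(j)})\},$$
and the sum is over the indices treated in step (i). The function $u$ is bounded uniformly in $n$. Lemma A.5 with $\Delta=O(1/n)$ shows that the narrow ramps add $o(n^{-2})$ to the risk, uniformly in $F$. It remains to bound (4). Below, $C'$ and $C_1$ depend only on $p$ and $m$.

*The term $z$.* Averaging over $\xi$ gives $E_\xi z_i=0$ and $E_\xi z_i^2=q(\alpha')$ for every $i$. Hence $\Lambda(z)=0$ and $E\|z\|^2=q(\alpha')$.

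*The term $\bar g$.* We have $E_\xi\bar g=\kappa_P*g$, so $\Lambda(\bar g)\le-\rho+\varepsilon$. Let $\pi_0,\ldots,\pi_n$ be the $F$-probabilities of the intervals into which the sample divides $[0,1]$. Then $E\sum_i\pi_i^2=2/(n+2)$, while $\sum_i\bar g_i^4\le\sum_ig_i^4\le\varepsilon^4n$ by Jensen's inequality. The Cauchy–Schwarz inequality gives
$$E\|\bar g\|^2=E\sum_i\pi_i\bar g_i^2\le2\varepsilon^2.$$

*The term $w$.* Let $D_0=p(m+1)$, and let $x$ be a point outside the sample. The $j$th term of $w(x)$ vanishes unless $j_-\le nF_n(x)<j_+$. Hence $|w|\le C'$. Moreover, $w(x)$ is determined by $x$, the residue of $\xi-nF_n(x)$ modulo $P$, and the $2D_0$ nearest observations on each side of $x$ (or all those on a side that has fewer). The average $E_\xi w(x)$ therefore depends only on $x$ and these neighbours. When Lemma A.1 is applied to it, $\delta_{rj}=0$ for $|j-r|>2D_0$.

Put $D=2D_0+1$, and suppose that $\{W_{r-D},\ldots,W_{r+D}\}$ is $\eta$-graded. Take $x=W_r$, and let the sample be $W^r$ or any $W^{r,l}$. All observations that enter $w(x)$ lie in this window. If the grading is of the first kind, step (i) selects the left interval for every relevant $j$. Then $\Psi_j(x)=I(x\ge X_{(j)})$ unless $X_{(j_-)}<x<X_{(j)}$, in which case
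$$0\le\Psi_j(x)\le p\,\frac{x-X_{(j_-)}}{X_{(j)}-X_{(j_-)}}\le p\eta.$$
The second kind is symmetric. Thus $|w(x)|\le C'\eta$ for every value of $\xi$.

For the other indices $r$, including the $2D$ nearest the ends, use $|w|\le C'$. Note that $E\int|w|\,dF$ is the average of $E|w(W_r;W^{r,l})|$ over $r\ne l$. Lemmas A.1 and A.4 now give
$$E\int|w|\,dF+|\Lambda(w)|\le C'(\eta+C_\eta\rho)+O(1/n).$$

*Conclusion.* Since $|z|,|w|\le C'$ and $A\varepsilon\le1$, the three sets of bounds yield
$$E\|u\|^2+2\Lambda(u)\le q(\alpha')+C_1(\eta+C_\eta\rho)-2A\rho+C_1A\varepsilon+O(1/n).$$
Choose $A=C_1C_\eta$ and $\varepsilon=\eta/(AP)$. The terms containing $\rho$ then have a nonpositive sum. The right side is at most $q(\alpha')+2C_1\eta+O(1/n)$, uniformly over continuous $F$. Letting $\eta\to0$ and then $\alpha'\uparrow\min(\alpha,1)$ proves the expansion for $\mathcal M_{p,N}$. The expansion for $\mathcal G_{p,N}$ follows from the inclusions in Section 2.

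Finally, $q$ is strictly decreasing on $(0,1]$ and equals $(3-5\alpha)/2$ on $[1/3,1/2]$. Hence $q(\alpha)-1/3$ is positive for $\alpha<7/15$ and negative for $\alpha>7/15$. The classes $\mathcal M_{p,N}$ increase with $N$, so $N^*(n,p)/n\to7/15$. ∎

## Appendix 4. Proof of Theorem 3.3

Divide $[0,1]$ into $M=\lfloor3(k+1)/2\rfloor$ equal cells. For $0<\varepsilon<1$ and $0<\delta<1/(4M)$, let $F\in\mathcal F$ have density $\varepsilon+(1-\varepsilon)M^{-1}\sum_j\phi_j$, where $\phi_j$ is a smooth probability density supported within $\delta$ of the centre of cell $j$. Consider $G\in\mathcal G_{p,N}$. We may assume that $\|G-F\|\le1$, so that $\int_0^1G^2\,dx\le4/\varepsilon$.

At least $M-k$ cells have at most $p$ knots in their interior. On such a cell, expand $G$ in the B-spline basis with $(p+1)$-fold knots at the ends of the cell. Denote the knots by $s_l$ and the coefficients by $\beta_l$. The stability bound and the differentiation formula (Schumaker 1981, Chapters 4 and 5) state that
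$$|\beta_l|\le\frac{C_p\big(\int G^2\,dx\big)^{1/2}}{(s_{l+p+1}-s_l)^{1/2}},\qquad G'=p\sum_l\frac{\beta_l-\beta_{l-1}}{s_{l+p}-s_l}B_l,$$
where the $B_l$ are the normalised B-splines of degree $p-1$, supported on $[s_l,s_{l+p}]$.

At least one of $s_l,\ldots,s_{l+p}$ is an end of the cell. If $[s_l,s_{l+p}]$ meets the middle half of the cell, its length is therefore at least $1/(4M)$. It follows that $|G'|$ is bounded on the middle half by a constant depending only on $p$, $M$ and $\varepsilon$.

Thus $G$ is within $O(\delta)$ of a constant on the central interval of length $2\delta$, uniformly in $G$. This interval has probability $\pi\ge(1-\varepsilon)/M$, and the integral of $(c-F)^2\,dF$ over it is at least $\pi^3/12$ for any constant $c$. Let $\delta\to0$ and then $\varepsilon\to0$. The left side of (3) is at least
$$\frac{M-k}{12M^3}\ge\frac{(k+1)/2}{12\{3(k+1)/2\}^3}=\frac1{81(k+1)^2}.$$
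This proves (3), and hence the lower bound on $r_n(\mathcal G_{p,N})$.

For the upper bound, take the nondecreasing step estimator of Appendix 2 with $k$ jumps, and replace each jump by a narrow ramp. The result belongs to $\mathcal M_{p,N}$. Lemma A.5 applies with $\Delta=O(1/k)$, and $q(\alpha)\sim1/(12\alpha^2)$ as $\alpha\to0$. The risk is therefore at most $1/(6n)+\{1+o(1)\}/(12k^2)$, uniformly in $F$. Since $N^2/n\to0$ and $N/k\to p+1$, the result follows. ∎
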